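# Depth sets the exact in-context sample complexity of linear attention for single-index polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

An MLP embedding followed by one linear attention layer learns a degree-$P$ single-index polynomial in-context from $r^{\Theta(P)}$ examples, where $r$ is the dimension of the subspace containing the index vectors (Oko, Song, Suzuki and Wu, 2024). We determine how much each further attention layer shortens the prompt. Consider $L$ layers with arbitrary token embedding, width and number of heads, and put $D=(3^L-1)/2$. We show that the degree-$p$ Hermite component of the target is learned when the prompt length satisfies $N\gg r^\alpha$, and is not learned at all when $N\ll r^\alpha$. Here $\alpha=\lceil p/D\rceil$, plus an explicit fractional correction when the link function is even. For example, the link $\mathrm{He}_4$ requires $r^4$, $r^{3/2}$ and $r^{7/6}$ examples at depths one, two and three. The lower bound is unconditional, and holds for every prior on the link, even without label noise. The upper bound holds for every finitely supported prior, and is attained by pretraining a linear readout.

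## 1 Introduction

A transformer performs *in-context learning* (ICL) when it predicts the label of a query from the examples in its prompt, with its weights held fixed [GTLV22]. Much of the theory of ICL concerns linear attention. Oko, Song, Suzuki and Wu [OSSW24] extended this theory to targets $\sigma(\langle x,\beta\rangle)$, where $\sigma$ is a polynomial of degree $P$ and $\beta$ lies in an $r$-dimensional subspace of $\mathbb R^d$ shared by all tasks. Their pretrained model, an MLP embedding followed by one linear attention layer, succeeds with $\tilde O(r^{4P})$ examples in the prompt.

The exponent grows with $P$ because the attention layer estimates one coefficient for each of $\Theta(r^P)$ basis functions. Later works removed this dependence by changing the architecture, using softmax, gating or a nonlinear readout [NSO+25, OHS25, GXZ26]. We keep linear attention and stack it, which raises two questions.

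- A layer can multiply the estimates made by earlier layers, and the target is built from tensor powers of a single vector.

  > *How much shorter can the prompt be with $L$ layers of linear attention than with one?*

- A wide embedding can store arbitrarily many statistics of the prompt, so a lower bound cannot rest on a memory bottleneck.

  > *Does limited depth have a statistical cost that no embedding, width or amount of pretraining can remove?*

### 1.1 Our Contributions

We answer both questions by finding the in-context sample complexity at every depth, up to constant factors.

**Theorem (Informal).** *Let $D=(3^L-1)/2$ and $q=\lceil p/D\rceil$. The best depth-$L$ linear transformer learns the degree-$p$ component of the target at prompt length $N\asymp r^{\alpha_p(\sigma)}$, where*

$$
\alpha_p(\sigma)=\begin{cases}q+\Big\lfloor \dfrac{2D}{p-(q-1)D}\Big\rfloor^{-1}&\text{if }\sigma\text{ is an even function and }q\text{ is odd},\\[2mm] q&\text{otherwise.}\end{cases}\tag{1.1}
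$$

Some values of the exponent are listed below.

| | $p=2$ | $4$ | $6$ | $8$ | $10$ | $12$ |
|---|---|---|---|---|---|---|
| $L=1$, any link | 2 | 4 | 6 | 8 | 10 | 12 |
| $L=2$, link not even | 1 | 1 | 2 | 2 | 3 | 3 |
| $L=2$, link even | 5/4 | 3/2 | 2 | 2 | 13/4 | 7/2 |
| $L=3$, link not even | 1 | 1 | 1 | 1 | 1 | 1 |
| $L=3$, link even | 14/13 | 7/6 | 5/4 | 4/3 | 3/2 | 3/2 |

The formula has three consequences.

- **Each layer roughly triples the learnable degree.** With $r^k\ll N\ll r^{k+1}$ examples, one layer learns the target up to degree $k$, as a kernel method does. If the link is not even, $L$ layers learn it up to degree exactly $k(3^L-1)/2$.
- **Linear prompt length has an exact price in depth.** A degree-$P$ link that is not even can be learned to any fixed accuracy from $O(r)$ examples if and only if $L\ge\log_3(2P+1)$.
- **For even links the hierarchy never ends.** Once $D\ge P$, the exponent is $1+1/\lfloor 2D/P\rfloor$. Each further layer saves a power of $r$, and no fixed depth reaches $O(r)$.

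### 1.2 Related Works

**In-context learning of nonlinear functions.** The closest results are [OSSW24] and the one-layer analysis of [GXZ26]. The latter shows that spherical-harmonic features recover degree $k$ at context length $d^k$. It also shows that a nonlinear readout achieves linear context length when the first Hermite coefficient is nonzero. Without an embedding, a reduced linear attention block uses only the linear component of the target [LRL+26]. For softmax transformers and Mamba, [NSO+25, OHS25] prove upper bounds $r^{\Theta(k_*)}$, where $k_*\in\{1,2\}$ is the generative exponent. Stacks of linear attention and gated feed-forward layers are used for polynomial targets in [SJA25]. To our knowledge, the dependence of the sample exponent on depth had not been determined.

**The role of depth.** The output of a linear transformer is a polynomial whose degree is exponential in depth. This was used in [GSR+24] to prove depth lower bounds for ill-conditioned linear regression. A separation between one layer and many in a latent factor model appears in [BSS26]. We start from the same degree count as [GSR+24], but our obstruction is estimation variance and arises for isotropic inputs.

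**Low-degree estimation.** Cumulant lower bounds for polynomial estimators were introduced in [SW22], and dual certificates were developed in [SW25]. Statistics that involve few samples at a time, but depend on them arbitrarily, have been studied for testing [BBH+21, Kun24]. Our lower bound concerns estimation by such statistics. It uses a dual certificate built from *posterior* cumulants, which we control by a cluster expansion of the kind used in statistical mechanics. Our estimators borrow self-avoiding paths and tensor networks [HS17, KMW24], as well as label transformations [CM20, DPLB24, LOSW24].

## 2 Problem Setting

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\mathrm{He}_k$ for the probabilists' Hermite polynomials. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or tensor, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Constants $C$ may change from line to line, but never depend on $r$, $d$ or $N$.

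### 2.1 Data Generating Process

**Assumption 1.** Let $\mathcal S\subseteq\mathbb R^d$ be a subspace of dimension $r\ge2$. A task is $f_*(x)=\sigma(\langle x,\beta\rangle)$, and a prompt is $(x_1,y_1,\dots,x_N,y_N,x)$ with $y_i=f_*(x_i)+\varsigma_i$. The following are drawn independently.

1. **Index vector.** $\beta$ is uniform on the unit sphere of $\mathcal S$.
2. **Link function.** $\sigma=\sum_{p=1}^P\frac{c_p}{p!}\mathrm{He}_p\ne0$ is drawn from a fixed prior $\pi$ with bounded coefficients.
3. **Inputs and noise.** $x_1,\dots,x_N,x$ are i.i.d. $\mathcal N(0,I_d)$. The $\varsigma_i$ are i.i.d. from a fixed centered law with all moments finite.

This covers the setting of [OSSW24], as well as Gaussian noise and noiseless labels. We measure a predictor $f$ by the squared ICL risk $\mathcal R_N(f)=\mathbb E(f-f_*(x))^2$.

### 2.2 Student Model: Embedding Followed by Deep Linear Attention

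Let $\phi:\mathbb R^{d+1}\to\mathbb R^m$ be measurable and of at most polynomial growth. The tokens are $h_i^0=\phi(x_i,y_i)$ for $i\le N$, and $h^0_{N+1}=\phi(x,0)$. Layer $\ell\in[L]$ computes

$$
h_i^{\ell}=h_i^{\ell-1}+\frac1N\sum_{a=1}^{H}\sum_{j=1}^N W^{PV}_{\ell,a}h_j^{\ell-1}\,\big\langle h_j^{\ell-1},W^{KQ}_{\ell,a}h_i^{\ell-1}\big\rangle,\tag{2.1}
$$

and the prediction is $f=\langle\theta,h^L_{N+1}\rangle$. The model of [OSSW24] has $L=H=1$ and $\phi(x,y)=(\mathrm{ReLU}(Wx+b),y)$.

Let $\mathcal R^*_{L,N}$ be the infimum of $\mathcal R_N(f)$ over the width $m$, the number of heads $H$, the embedding and all weights. These may depend on $\mathcal S$, $\pi$ and $N$. A lower bound on $\mathcal R^*_{L,N}$ therefore applies to every pretraining procedure.

## 3 Depth Determines the In-Context Sample Complexity

### 3.1 Main Theorem

**Theorem 1.** *Under Assumption 1, let $L\ge1$, $D=(3^L-1)/2$ and $N\ge D$, and define $\alpha_p(\sigma)$ by (1.1).*

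*(a) There is a constant $C$, depending only on $P$ and $L$, such that*

$$
\mathcal R^*_{L,N}\ \ge\ \Big(1-\frac{C}{\sqrt r}\Big)\,\mathbb E_{\sigma\sim\pi}\sum_{p=1}^P\frac{c_p^2}{p!}\Big(1+\frac{CN}{r^{\alpha_p(\sigma)}}\Big)^{-D}.
$$

*(b) If $\pi$ has finite support, there is a constant $C'$, depending only on $\pi$, $L$ and the noise law, such that*

$$
\mathcal R^*_{L,N}\ \le\ \mathbb E_{\sigma\sim\pi}\sum_{p=1}^P\frac{c_p^2}{p!}\min\Big\{1,\frac{C'r^{\alpha_p(\sigma)}}{N}\Big\}.\tag{3.1}
$$

Let $\pi$ have finite support and let $r\to\infty$, with $d\ge r$ arbitrary. Write $\alpha_*$ for the largest $\alpha_p(\sigma)$ over links in the support and degrees with $c_p\neq0$. The two bounds give

$$
\mathcal R^*_{L,N}\to0\quad\Longleftrightarrow\quad N/r^{\alpha_*}\to\infty .
$$

They also give the learning curve. If $N=r^{s+o(1)}$ and $s$ is not one of the exponents, then

$$
\mathcal R^*_{L,N}\ \to\ \mathbb E_{\sigma\sim\pi}\sum_{p:\ \alpha_p(\sigma)>s}\frac{c_p^2}{p!}.
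$$

The upper bound can be reached by convex pretraining, without knowledge of $\mathcal S$.

**Proposition 2.** *In the setting of Theorem 1(b), there is a constant $C$ and a depth-$L$ model with $m,H\le d^C$, whose embedding and attention weights do not depend on $\mathcal S$ or $N$, with the following property. Let $\epsilon\in(0,1)$ and $T\ge(d/\epsilon)^C$. Fit $\theta$ by ridge regression with penalty $T^{-1/4}\|\theta\|^2$ on $T$ independent length-$N$ prompts with labeled queries. With probability at least $1-\epsilon$, the risk is at most the right side of (3.1) plus $\epsilon$.*

Our embedding may act nonlinearly on the label, whereas that of [OSSW24] passes the label through unchanged. The difference is worth a bounded number of layers.

**Proposition 3.** *Let $\pi$ have finite support and let $d>r$. There is an $L_0$, depending only on $\pi$ and the noise law, such that (3.1) also holds, with a larger $C'$, for the infimum over models of depth $L+L_0$ with embedding of the form $(\phi_0(x),y)$.*

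**Comparison against baseline methods.**

- **Kernel models.** For $L=1$ we recover the polynomial staircase of kernel regression [GMMM21] in dimension $r$. The optimal prompt length is $\Theta(r^P)$, and label transformations do not improve it.
- **Correlational learners.** Correlational query bounds suggest $r^{Q/2}$ samples, where the information exponent $Q$ is the least $p$ with $c_p\ne0$ [DLS22]. For $Q\ge3$, Proposition 3 beats this at fixed depth, although the embedding is linear in the label.
- **Unrestricted learners.** Polynomial links can be learned from $\tilde O(r)$ samples [CM20, LOSW24]. Whenever $\alpha_*>1$, limited depth therefore costs a power of $r$.

### 3.2 Proof Sketch of Main Theorem

#### 3.2.1 From Depth to Interaction Order

A statistic has *order $D$* if it is a finite sum of square-integrable terms, each depending on at most $D$ context examples. A depth-$L$ model has order $D=(3^L-1)/2$. Conversely, it can compute any polynomial of degree $D$ in the empirical moments of the context. Learning the degree-$p$ component amounts to estimating $\beta^{\otimes p}$, so we study this estimation problem at order $D$.

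#### 3.2.2 Sharing the Tensor among the Examples

A suitable empirical moment estimates $\beta^{\otimes k}$ with squared error $O(r^k/N)$. Dividing the $p$ tensor factors evenly among $D$ such moments gives the exponent $\lceil p/D\rceil$.

An even link provides only even $k$. In that case we contract several moments along paths, which spreads the two extra free indices of each path over its vertices. This gives the fractional term in (1.1). See Appendix C.

#### 3.2.3 A Dual Certificate from Posterior Cumulants

**Proposition 4.** *Fix integers $p,D\ge1$ and a link $\sigma$, with $p$ even if $\sigma$ is even. Let $\alpha=\alpha_p(\sigma)$. For $N\ge D$, every tensor-valued statistic $F$ of order $D$ satisfies*

$$
\mathbb E\|F-\beta^{\otimes p}\|^2\ge(1-Cr^{-1/2})(1+CN/r^\alpha)^{-D},\qquad C=C(p,D).
$$

We expand the posterior mean given $D$ examples in products of cumulants. A counting argument shows that every product has a set $S$ of examples on which it is as small as $r^{-\alpha|S|/2}$. Inclusion–exclusion then expresses the posterior mean through small functions of $\beta$ and the examples in $S$ alone. Correlating with such a function forces a variance of order $(r^\alpha/N)^{|S|}$. See Appendix B.

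## 4 Conclusion and Future Direction

For single-index polynomials, the prompt-length exponent of linear attention is determined by the depth, the degree of the link, and whether the link is even. Three questions remain open.

- Our lower bound covers continuous priors on the link, but the matching upper bound assumes finite support. Identifying a link from a continuum may use up part of the interaction order.
- Our construction uses polynomially many heads and trains only the readout. We have not optimized its size or its pretraining cost, and we do not analyze joint training of the layers.
- For embeddings that are linear in the label, Theorem 1(a) and Proposition 3 locate the required depth only up to the additive constant $L_0$.

## References

- [BBH+21] M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT, 2021.
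- [BSS26] N. Barnfield, S. Sen, P. Sur. Multi-layer cross-attention is provably optimal for multi-modal in-context learning. arXiv:2602.04872.
- [CM20] S. Chen, R. Meka. Learning polynomials in few relevant dimensions. COLT, 2020.
- [DLS22] A. Damian, J. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
- [DPLB24] A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
- [GMMM21] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.
- [GSR+24] K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, S. Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698.
- [GTLV22] S. Garg, D. Tsipras, P. Liang, G. Valiant. What can transformers learn in-context? NeurIPS, 2022.
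- [GXZ26] H. Gu, Y. Xu, L. Zdeborová. In-context learning of single-index targets: comparing kernel and feature learners. arXiv:2610.01712.
- [Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.
- [HS17] S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples. FOCS, 2017.
- [KMW24] D. Kunisky, C. Moore, A. Wein. Tensor cumulants for statistical inference on invariant distributions. arXiv:2404.18735.
- [Kun24] D. Kunisky. Low coordinate degree algorithms I. arXiv:2403.07862.
- [LOSW24] J. Lee, K. Oko, T. Suzuki, D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. arXiv:2406.01581.
- [LRL+26] M. Letey, A. Rysmakhanov, Y. Lu, C. Pehlevan, J. Zavatone-Veth. What can linear attention learn from nonlinear teachers in-context? arXiv:2610.10761.
- [NSO+25] N. Nishikawa, Y. Song, K. Oko, D. Wu, T. Suzuki. Nonlinear transformers can perform inference-time feature learning. ICML, 2025.
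- [OHS25] J. Oh, W. Huang, T. Suzuki. Mamba can learn low-dimensional targets in-context via test-time feature learning. arXiv:2510.12026.
- [OSSW24] K. Oko, Y. Song, T. Suzuki, D. Wu. Pretrained transformer efficiently learns low-dimensional target functions in-context. arXiv:2411.02544.
- [SJA25] H. Sun, A. Jadbabaie, N. Azizan. On the role of transformer feed-forward layers in nonlinear in-context learning. Preprint, 2025.
- [SW22] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. Ann. Statist., 2022.
- [SW25] Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

## A Preliminaries

### A.1 Hermite Tensors

Identify $\mathcal S$ with $\mathbb R^r$. Let $\mathbf H_k(x)\in(\mathbb R^r)^{\otimes k}$ be the symmetric tensor with $\langle \mathbf H_k(x),w^{\otimes k}\rangle=\mathrm{He}_k(\langle x,w\rangle)$ for all unit $w\in\mathcal S$. For $z\sim\mathcal N(0,1)$ we use the standard identities

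$$
\mathbb E\,\langle A,\mathbf H_k\rangle\langle B,\mathbf H_l\rangle=\delta_{kl}\,k!\,\langle\mathrm{Sym}A,\mathrm{Sym}B\rangle,\qquad
\mathbb E_x\,g(\langle x,\beta\rangle)\mathbf H_k(x)=\mathbb E[g(z)\mathrm{He}_k(z)]\,\beta^{\otimes k}.\tag{A.1}
$$

We also use Gaussian hypercontractivity: the $L^4$ norm of a degree-$k$ polynomial is at most $3^{k/2}$ times its $L^2$ norm.

### A.2 Statistics of Bounded Order

Put $D_\ell=(3^\ell-1)/2$, so that $D_0=0$ and $D_{\ell+1}=3D_\ell+1$.

**Lemma 5.** *The output of (2.1) has order $D_L$.*

**Proof.** We claim that each coordinate of $h_i^\ell$ is a finite sum of terms, each depending on token $i$ and at most $D_\ell$ context examples. This is clear for $\ell=0$. A new term in (2.1) is a product of two terms from token $j$ and one from token $i$. Besides token $i$, it involves example $j$ and at most $3D_\ell$ others. All terms have polynomial growth, so they are square-integrable. ∎

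**Lemma 6.** *Let $Z_1,\dots,Z_N$ be i.i.d. given $\beta$. Let $F$ be the U-statistic with symmetric, square-integrable, tensor-valued kernel $g=g(Z_1,\dots,Z_D)$. For $S\subseteq[D]$,*

$$
\big\|\mathbb E[g\mid\beta,Z_S]\big\|_2\le\|F\|_2+N^{|S|/2}\big\|F-\mathbb E[F\mid\beta]\big\|_2 .
$$

**Proof.** Conditionally on $\beta$, take the orthogonal decomposition $g=\sum_{U\subseteq[D]}g_{|U|}(Z_U)$ of [Hoe48]. Then $g_0=\mathbb E[F\mid\beta]$, and

$$
\|F-g_0\|_2^2=\sum_{t=1}^D\binom Dt^2\binom Nt^{-1}\|g_t\|_2^2,\qquad
\|\mathbb E[g\mid\beta,Z_S]-g_0\|_2^2=\sum_{t=1}^{|S|}\binom{|S|}t\|g_t\|_2^2 .
$$

The second sum is at most $N^{|S|}$ times the first, and $\|g_0\|_2\le\|F\|_2$. ∎

### A.3 Möbius Transform

For a function $S\mapsto G_S$ on subsets of $[D]$, put $\widehat G_A=\sum_{S\subseteq A}(-1)^{|A\setminus S|}G_S$. Then $G_S=\sum_{A\subseteq S}\widehat G_A$. If some $i\in A$ satisfies $G_S=G_{S\setminus\{i\}}$ for all $S\subseteq A$, then $\widehat G_A=0$.

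## B Proofs for the Lower Bound

In this appendix constants depend only on $p$ and $D$. We may assume that $r$ exceeds a large constant, since otherwise Proposition 4 is trivial. The link $\sigma$ is fixed until the proof of Theorem 1(a).

### B.1 A More Informative Experiment

Fix a partition of $[r]$ into $p$ blocks whose sizes differ by at most one. Let $V_1,\dots,V_p$ be the corresponding coordinate subspaces. Let $\beta^l$ and $x_i^l$ denote projections onto $V_l$, and put $u_i^l=x_i^l/\|x_i^l\|$.

If $\sigma$ is even, let $s_1,s_2,\dots$ be independent uniform signs. Otherwise put $s_i=1$. Define

$$
z_i^l=s_i\langle u_i^l,\beta\rangle,\qquad Z_i=(x_i,\varsigma_i,z_i^1,\dots,z_i^p).
$$

The $Z_i$ are i.i.d. given $\beta$. In both cases $y_i=\sigma(\sum_l\|x_i^l\|z_i^l)+\varsigma_i$ is a function of $Z_i$.

We record posterior moments in the commutative algebra

$$
\mathcal A=\bigoplus_{J\subseteq[p]}\ \bigotimes_{l\in J}V_l .
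$$

The product of components indexed by $J$ and $J'$ is their tensor product, with factors arranged by increasing $l$, if $J\cap J'=\emptyset$. Otherwise it is zero. We have $\|ab\|\le C\|a\|\|b\|$. Elements with no scalar part are nilpotent, so all exponentials, logarithms and inverses taken in $\mathcal A$ below are finite series.

For $S\subseteq[D]$ put

$$
\mathcal E=\prod_{l=1}^p(1+\beta^l),\qquad M_S=\mathbb E[\mathcal E\mid Z_S],\qquad K_S=\log M_S .
$$

The top component of $\mathcal E$ is $\mathcal E_{[p]}=\beta^1\otimes\dots\otimes\beta^p$. Since $\|\beta\|=1$, the elements $\mathcal E$, $M_S$, $M_S^{-1}$ and $K_S$ all have norm at most $C$. By sign symmetry of the blocks, $M_\emptyset=1$.

Let $\kappa_{A,J}$ be the $J$-component of $\widehat K_A$. It is a function of $Z_A$, and it vanishes if $A$ or $J$ is empty. If $\sigma$ is even, it also vanishes when $|J|$ is odd, because $(\beta,s)\mapsto(-\beta,-s)$ preserves both the law and the observations.

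### B.2 Decay of Posterior Cumulants

Let $\varepsilon$ be the maximum of $r^{-1/2}$, the $|z_i^l|$, and the $|\langle u_i^l,u_j^l\rangle|$ with $i\ne j$, where $i,j\in[D]$ and $l\in[p]$. Put $\eta=r\varepsilon^3$, so that $\eta\ge\varepsilon$.

Each $u_i^l$ is uniform on the unit sphere of a space of dimension at least $r/(2p)$. Hence for every $k>0$ we have $\mathbb E\varepsilon^k\le C_kr^{-k/2}$, and therefore

$$
\mathbb E\,\eta^k\le C_k\,r^{-k/2}.\tag{B.1}
$$

**Lemma 7.** *For nonempty $A$ and $J$, almost surely $\|\kappa_{A,J}\|\le C\min(1,\eta)^{|A|+|J|-1}$.*

**Proof.** Since $\|\kappa_{A,J}\|\le C$, we may assume that $\eta$, and hence $\varepsilon$, is below a small constant.

*Step 1: the posterior.* For a sign vector $s$, let $w_S^l(s)$ be the vector in $\mathrm{span}\{u_i^l:i\in S\}$ satisfying $\langle u_i^l,w_S^l(s)\rangle=s_iz_i^l$ for all $i\in S$. Put $\nu_S(s)=\sum_l\|w_S^l(s)\|^2$.

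Given $Z_S$ and the true signs $s_S$, the law of the residuals $\beta^l-w_S^l(s)$ is invariant under changing the sign of any one of them. Thus

$$
\mathbb E[\mathcal E\mid Z_S,s_S]=\prod_l(1+w_S^l(s))=\exp\sum_lw_S^l(s).
$$

The projection of $\beta$ onto a fixed $k$-dimensional subspace has density proportional to $(1-\|v\|^2)_+^{(r-k-2)/2}$. When $\sigma$ is even, the posterior of $s_S$ given $Z_S$ is therefore proportional to $e^{\Lambda_S(s)}$, where

$$
\Lambda_S(s)=\tfrac12(r-p|S|-2)\log(1-\nu_S(s)).
$$

Here $\nu_S(s)<1$ for all $s$, because $\varepsilon$ is small.

*Step 2: expansion in walks.* Write the Gram matrix of $(u_i^l)_{i\le D}$ as $I+E^l$. The Neumann series gives

$$
w_S^l(s)=\sum_{n\ge0}(-1)^n\sum_{i_0,\dots,i_n\in S}u_{i_0}^l\,E^l_{i_0i_1}\cdots E^l_{i_{n-1}i_n}\,s_{i_n}z^l_{i_n}.
$$

Replacing $u^l_{i_0}$ by $s_{i_0}z^l_{i_0}$ gives the series for $\|w_S^l(s)\|^2$. The Möbius transform at $B$ keeps the walks whose vertex set is exactly $B$, and these have $n\ge|B|-1$. Hence

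$$
\|\widehat w^{\,l}_B(s)\|\le C\varepsilon^{|B|},\qquad|\widehat\nu_B(s)|\le C\varepsilon^{|B|+1}.\tag{B.2}
$$

If $\sigma$ is not even, then $K_S=\sum_lw_S^l(1,\dots,1)$ and the lemma follows. From now on $\sigma$ is even.

*Step 3: interactions between signs.* For scalar set functions put $|G|_\varepsilon=\sum_B|\widehat G_B|\varepsilon^{-|B|}$. This norm is submultiplicative, since $\varepsilon\le1$ and $\widehat{(GG')}_B=\sum_{B_1\cup B_2=B}\widehat G_{B_1}\widehat {G'}_{B_2}$.

By (B.2), $|\nu(s)|_\varepsilon\le C\varepsilon$, and so $|\log(1-\nu(s))|_\varepsilon\le C\varepsilon$. The function $S\mapsto r-p|S|-2$ has norm at most $r+pD/\varepsilon\le Cr$. Consequently

$$
|\widehat\Lambda_B(s)|\le Cr\varepsilon^{|B|+1}\le C\eta^{|B|-1}\qquad\text{for }|B|\ge2.\tag{B.3}
$$

For $|B|\le1$, the term $\widehat\Lambda_B$ does not depend on $s$. For every $B$, both $\widehat\Lambda_B$ and $\widehat w^{\,l}_B$ depend on $s$ only through $s_B$.

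*Step 4: only connected interactions contribute.* Introduce a complex variable $\xi_B$ for each $B$ with $|B|\ge2$, and put $\xi_B=1$ for singletons. Define

$$
\Lambda^\xi_S=\sum_{B\subseteq S,\,|B|\ge2}\xi_B\,\eta^{1-|B|}\widehat\Lambda_B,\qquad
w_S^\xi=\sum_l\sum_{\emptyset\ne B\subseteq S}\xi_B\,\eta^{-|B|}\widehat w_B^{\,l},
$$

$$
K_S^\xi=\log\frac{\sum_{s\in\{\pm1\}^S}e^{\Lambda_S^\xi(s)}\exp w_S^\xi(s)}{\sum_{s\in\{\pm1\}^S}e^{\Lambda_S^\xi(s)}} .
$$

By (B.3), there is a constant $\delta\in(0,1]$ such that $|\Lambda_S^\xi|\le1$ whenever all the variables have modulus at most $\delta$. On this polydisc the real part of the denominator is at least $e^{-1}\cos1$. By (B.2), $K_S^\xi$ is therefore holomorphic and bounded by $C$ there. At the point $\xi_B=\eta^{|B|-1}$, the $J$-component of $\widehat K_A^\xi$ equals $\eta^{-|J|}\kappa_{A,J}$.

Suppose that $A=A_1\sqcup A_2$ with both parts nonempty, and that $\xi_B=0$ for every $B\subseteq A$ meeting both parts. The sums over $s$ then factorize, so $K^\xi_S=K^\xi_{S\cap A_1}+K^\xi_{S\cap A_2}$ for $S\subseteq A$. Hence $\widehat K_A^\xi=0$.

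It follows that a monomial $\prod_B\xi_B^{n_B}$ can occur in the Taylor series of $\widehat K_A^\xi$ only if the sets with $n_B>0$ connect $A$. This forces $\sum_Bn_B(|B|-1)\ge|A|-1$.

Now substitute $\xi_B=t^{|B|-1}$. We obtain a bounded holomorphic function on $|t|\le\delta$ that vanishes to order at least $|A|-1$ at zero. By the Schwarz lemma, its norm at $t=\eta$ is at most $C(\eta/\delta)^{|A|-1}$. Multiplying by $\eta^{|J|}$ completes the proof. ∎

### B.3 Every Complete Configuration Is Dense

A *cluster* is a pair $(A,J)$ of nonempty sets $A\subseteq[D]$ and $J\subseteq[p]$, with $|J|$ even if $\sigma$ is even. A *configuration* $\Gamma$ is a set of clusters whose sets $J$ are disjoint. It is *complete* if these sets cover $[p]$. Define

$$
\kappa^\Gamma=\prod_{(A,J)\in\Gamma}\kappa_{A,J},\qquad
\mathrm{cost}(\Gamma)=\sum_{(A,J)\in\Gamma}(|A|+|J|-1),\qquad
\Gamma|_S=\{(A,J)\in\Gamma:A\subseteq S\}.
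$$

Call $\Gamma$ *dense* if $\mathrm{cost}(\Gamma|_S)\ge\alpha|S|$ for some nonempty $S$.

**Lemma 8.** *Every complete configuration is dense.*

**Proof.** Split the hypergraph formed by the sets $A$ into connected components. Let component $j$ have vertex set $S_j$ of size $v_j$, and let $p_j$ be the sum of $|J|$ over its clusters. Put

$$
e_j=p_j-(q-1)v_j,\qquad e=p-(q-1)D\in[1,D].
$$

Then $\sum_jv_j\le D$ and $\sum_je_j\ge e$. Connectedness gives

$$
\mathrm{cost}(\Gamma|_{S_j})\ge p_j+v_j-1=qv_j+e_j-1 .
$$

Some $e_j$ is at least $1$, which settles the case $\alpha=q$.

Otherwise $\sigma$ is even, $q$ is odd, and $\alpha=q+1/n$ with $n=\lfloor2D/e\rfloor$. In this case every $e_j$ is even. The positive $e_j$ sum to at least $e$, so one of them, say $e_j=2t$, satisfies $v_j/t\le2D/e<n+1$. Hence

$$
v_j\le(n+1)t-1\le n(2t-1),
$$

where the last step is equivalent to $(n-1)(t-1)\ge0$. Thus $e_j-1\ge v_j/n$, as required. ∎

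Let $\chi_S(\Gamma)$ be the Möbius transform at $S$ of the function $U\mapsto\mathbb I\{\Gamma|_U\text{ is dense}\}$. It depends only on $\Gamma|_S$. Moreover, $\chi_\emptyset=0$ and $\sum_S\chi_S(\Gamma)=\mathbb I\{\Gamma\text{ is dense}\}$.

**Lemma 9.** *If $\chi_S(\Gamma)\ne0$, then $\mathrm{cost}(\Gamma|_S)\ge\alpha|S|$.*

**Proof.** The function $\varphi(U)=\mathrm{cost}(\Gamma|_U)-\alpha|U|$ is supermodular:

$$
\varphi(U\cup U')+\varphi(U\cap U')\ge\varphi(U)+\varphi(U').
$$

Among the subsets of any $U$, it therefore has a largest maximizer $U^*$. Since $\varphi(\emptyset)=0$, the configuration $\Gamma|_U$ is dense exactly when $U^*\ne\emptyset$.

For $U\subseteq S$ we have

$$
\varphi(U^*\cup S^*)\ge\varphi(S^*)+\varphi(U^*)-\varphi(U^*\cap S^*)\ge\varphi(S^*),
$$

so $U^*\subseteq S^*$. If there is an $i\in S\setminus S^*$, then $U^*=(U\setminus\{i\})^*$ for all $U\subseteq S$, and so $\chi_S(\Gamma)=0$. Otherwise $S=S^*$, and $\varphi(S)\ge0$. ∎

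### B.4 The Dual Certificate

**Lemma 10.** *There are tensors $\Xi_S$, indexed by nonempty $S\subseteq[D]$, such that $\Xi_S$ is a function of $(\beta,Z_S)$,*

$$
\|\Xi_S\|_2\le Cr^{-\alpha|S|/2},\qquad\text{and}\qquad
\mathbb E\Big[\beta^1\otimes\dots\otimes\beta^p-\sum_S\Xi_S\ \Big|\ Z_{[D]}\Big]=0 .
$$

**Proof.** Define

$$
R_S=M_S^{-1}\sum_{\Gamma:\ \Gamma=\Gamma|_S}\chi_S(\Gamma)\,\kappa^\Gamma,\qquad\Xi_S=(R_S\,\mathcal E)_{[p]}.
$$

The element $R_S$ is a function of $Z_S$. Lemmas 7 and 9 give $\|\Xi_S\|\le C\eta^{\alpha|S|}$, so the norm bound follows from (B.1).

Each $\kappa_{A,J}$ has square zero, and hence $M_S=\prod_{A\subseteq S}\prod_J(1+\kappa_{A,J})$. It follows that

$$
M_S^{-1}M_{[D]}=\prod_{A\not\subseteq S}\prod_J(1+\kappa_{A,J}),\qquad\text{and so}\qquad
R_SM_{[D]}=\sum_\Gamma\chi_S(\Gamma)\,\kappa^\Gamma .
$$

Summing over $S$ gives

$$
\mathbb E\Big[\sum_SR_S\,\mathcal E\ \Big|\ Z_{[D]}\Big]=\sum_{\Gamma\text{ dense}}\kappa^\Gamma .
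$$

Only complete configurations contribute to the top component, and all of them are dense by Lemma 8. The top component therefore equals that of $\sum_\Gamma\kappa^\Gamma=M_{[D]}$. ∎

### B.5 Proofs of Proposition 4 and Theorem 1(a)

**Proof of Proposition 4.** Averaging $F$ over permutations of the examples does not increase its error. So we may assume that $F$ is a U-statistic with a symmetric kernel $g$ of order $D$. Put

$$
\rho=N/r^\alpha,\qquad b=\|\mathbb E[F\mid\beta]-\beta^{\otimes p}\|_2,\qquad v=\|F-\mathbb E[F\mid\beta]\|_2 .
$$

The squared error is $b^2+v^2$. We may assume it is at most $1$, so that $\|F\|_2\le2$.

For any partition as in Appendix B.1, $g$ is a function of $Z_{[D]}$. Lemmas 10 and 6, together with $\alpha\ge1$, give

$$
\mathbb E\langle F,\beta^1\otimes\dots\otimes\beta^p\rangle
=\sum_{S\neq\emptyset}\mathbb E\big\langle\mathbb E[g\mid\beta,Z_S],\Xi_S\big\rangle
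\le Cr^{-1/2}+C(\rho+\rho^D)^{1/2}v .\tag{B.4}
$$

Now average over all partitions with the given block sizes. The average of $\beta^1\otimes\dots\otimes\beta^p$ is $\vartheta B$, where $B$ is $\beta^{\otimes p}$ with all entries having a repeated index set to zero, and

$$
\vartheta=\frac{\prod_l\dim V_l}{r(r-1)\cdots(r-p+1)}\ge(2p)^{-p}.
$$

Also $\|\beta^{\otimes p}-B\|_2^2\le\binom p2\mathbb E\sum_j\beta_j^4\le C/r$. Hence (B.4) yields

$$
1-b\le\mathbb E\langle F,\beta^{\otimes p}\rangle\le Cr^{-1/2}+C(\rho+\rho^D)^{1/2}v .
$$

By Cauchy–Schwarz, $(1-Cr^{-1/2})^2\le(b^2+v^2)\big(1+C^2(\rho+\rho^D)\big)$. Enlarging $C$ gives the claim. ∎

**Proof of Theorem 1(a).** Condition on $\sigma$, and put $F_p=\mathbb E_x[f\,\mathbf H_p(x)]$, where the expectation is over the query. By Lemma 5, $F_p$ has order $D$. By (A.1) and Bessel's inequality,

$$
\mathbb E_x(f-f_*(x))^2\ge\sum_{p=1}^P\frac1{p!}\|F_p-c_p\beta^{\otimes p}\|^2 .
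$$

If $\sigma$ is even, then $c_p=0$ for odd $p$. So Proposition 4 applies to $F_p/c_p$ whenever $c_p\ne0$. Averaging over $\sigma$ completes the proof. ∎

## C Construction of the Transformer

Let $\pi$ give mass $\pi_a>0$ to finitely many links $\sigma_a$, with coefficients $c_{a,p}$. The pairs $(\sigma(-\,\cdot),\beta)$ and $(\sigma,-\beta)$ define the same task, and reflection does not change the right side of (3.1). We may therefore assume that no link equals another link or the reflection of another link.

### C.1 Label Features That Separate the Links

**Lemma 11.** *Let $k\ge1$, with $k$ even if $\sigma_a$ is even. There is a polynomial $\psi_{a,k}$ such that $\mathbb E[\psi_{a,k}(\sigma_b(z)+\varsigma)\,\mathrm{He}_k(z)]=\delta_{ab}$ for all $b$.*

**Proof.** The map $\psi\mapsto\mathbb E\psi(\cdot+\varsigma)$ is a triangular bijection on polynomials, so we may take $\varsigma=0$. If $k$ is odd, even links contribute zero automatically, and we discard them. It suffices to show that the functionals $\psi\mapsto\mathbb E[\psi(\sigma_b(z))\mathrm{He}_k(z)]$ are linearly independent.

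Suppose that a combination with coefficients $\omega_b$ vanishes. Let $\gamma$ be the Gaussian density, so that $(\mathrm{He}_{k-1}\gamma)'=-\mathrm{He}_k\gamma$. Integrating by parts and changing variables shows that $\int\psi'(y)G(y)\,dy=0$ for every polynomial $\psi$, where

$$
G(y)=\sum_b\omega_b\sum_{z:\ \sigma_b(z)=y}\mathrm{sign}(\sigma_b'(z))\,\mathrm{He}_{k-1}(z)\gamma(z).
$$

Thus $G$ is bounded and all its moments vanish. For large positive $y$,

$$
G(y)=\sum_g\omega_g\,\mathrm{He}_{k-1}(t_g(y))\,\gamma(t_g(y)).\tag{C.1}
$$

Here $g$ runs over the distinct polynomials $\sigma_b(\pm t)$ with positive leading coefficient, and $t_g$ is the inverse of $g$ near $+\infty$. The coefficient is $\omega_g=(\pm1)^k\omega_b$, or $2\omega_b$ if $\sigma_b$ is even.

*The tails of $G$ vanish.* Each $t_g$ is a convergent Laurent series in $y^{-1/P!}$ with finite principal part. Group the terms of (C.1) by the principal part of $t_g^2$. Each group is an exponential factor times a Laurent series of the same kind. Unless all these series vanish, one group dominates. So for large $y$, the function $G$ is either identically zero or of one strict sign. The same holds at $-\infty$.

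Take $R$ beyond which both statements hold, and suppose that some tail is nonzero. Choose the parity of $j$ so that $y^jG(y)$ does not change sign on $\{|y|>R\}$. Its integral over this set has modulus at least $c(2R)^j$ for some $c>0$. Its integral over $[-R,R]$ is $O(R^j)$. For large $j$ this contradicts the vanishing of the moments. Hence (C.1) is identically zero.

*The coefficients vanish.* We use a classical fact: exponentials of algebraic functions with nonconstant pairwise differences are linearly independent over the algebraic functions. To see this, divide a shortest relation by one of its terms and differentiate. Minimality forces $e^B$ to be algebraic for some nonconstant algebraic $B$. This is impossible, since $e^B$ has an essential singularity at a pole of $B$.

Group the polynomials $g$ into classes according to $t_g^2$ modulo constants. Within a class, write $t_g^2=u+a_g$ with constants $a_g$. The function $g(\sqrt{u+a_g})=y$ is the same for all members of the class, so distinct members have distinct $a_g$. The fact above gives, for each class and all large $u$,

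$$
\sum_{g\text{ in the class}}\omega_ge^{-a_g/2}\,\mathrm{He}_{k-1}\big(\sqrt{u+a_g}\big)=0 .
$$

If $k$ is even, analytic continuation around $u=-a_g$ changes the sign of that term and of no other. Hence $\omega_g=0$.

If $k$ is odd, no $g$ is even, so $g(\sqrt{u+a_g})$ has exactly one finite branch point, namely $-a_g$. Each class is then a singleton, and again $\omega_g=0$.

The same argument at $-\infty$ covers the remaining links. Thus every $\omega_b$ is zero. ∎

### C.2 Estimating Tensor Powers

Split the context into $D$ groups of size $\lfloor N/D\rfloor$, ignoring any remainder.

**Lemma 12.** *Let $c_{a,p}\ne0$, $\alpha=\alpha_p(\sigma_a)$ and $N\ge r^\alpha$. There is a statistic $B_{a,p}$ such that, given $\sigma=\sigma_b$ and $\beta$,*

$$
\mathbb E\|B_{a,p}-\delta_{ab}\beta^{\otimes p}\|^2\le Cr^\alpha/N,\qquad\text{and}\qquad\mathbb EB_{a,p}=0\ \text{ if }b\ne a.\tag{C.2}
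$$

*It is the average, over all choices of one example from each group, of a polynomial kernel of bounded degree.*

**Proof.** We first build a forest on at most $D$ vertices, with $p$ additional dangling edges called *legs*.

- If $\sigma_a$ is not even, take isolated vertices carrying between $1$ and $q$ legs each.
- If $\sigma_a$ and $q$ are both even, take isolated vertices carrying an even number of legs between $2$ and $q$.
- If $\sigma_a$ is even and $q$ is odd, put $e=p-(q-1)D$, which is even, and $n=\lfloor2D/e\rfloor\ge2$. Give each of $D$ vertices $q-1$ legs. Form $e/2$ disjoint paths of $n$ vertices, and add one leg at each end of each path. Delete any vertex of degree zero.

Let $k_v$ be the degree of vertex $v$, counting legs. It is even whenever $\sigma_a$ is even.

For a vertex set $S$, let $E(S)$ be the number of edges inside $S$ plus the number of legs at $S$. We claim that $E(S)\le\alpha|S|$. This is clear for isolated vertices. A proper subpath with $j$ vertices contributes at most $(q-1)j+1+(j-1)=qj$. A whole path contributes $qn+1=\alpha n$. Summing over the components of $S$ proves the claim.

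Let $X_v$ be the average of $\psi_{a,k_v}(y_i)\mathbf H_{k_v}(x_i)$ over group $v$. Let $B_{a,p}$ be the contraction of the $X_v$ along the edges of the forest, with the legs as free indices.

Given $(\sigma_b,\beta)$, the $X_v$ are independent. By (A.1) and Lemma 11, their means are $\delta_{ab}\beta^{\otimes k_v}$. Hence $\mathbb EB_{a,p}=\delta_{ab}\beta^{\otimes p}$. Cauchy–Schwarz and hypercontractivity give $\mathbb E[\psi_{a,k}(y_i)^2\langle A,\mathbf H_k(x_i)\rangle^2]\le C\|A\|^2$, so $\mathrm{Cov}(X_v)\preceq(C/N)I$.

Write each $X_v$ as its mean plus a centered part, and expand the contraction. Consider the term with centered parts exactly on $S\ne\emptyset$. It is a linear image of the tensor product of these parts, whose covariance is at most $(C/N)^{|S|}I$.

The linear map has squared Hilbert–Schmidt norm at most $r^{E(S)}$. Indeed, each edge inside $S$ and each leg at $S$ contributes a factor $r$. Every other index is contracted with, or filled by, the unit vector $\beta$. The term therefore has second moment at most $(Cr^\alpha/N)^{|S|}$. Summing over $S$ proves (C.2). ∎

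### C.3 Realization by Attention Layers

**Lemma 13.** *Suppose that each token $i$ holds a vector $\Phi_i$ whose first coordinate is $1$, and has enough spare zero coordinates. Put $\mu=\frac1N\sum_{j\le N}\Phi_j$. There are fixed attention weights such that after $\ell$ layers token $i$ holds $\mu^{\otimes D_\ell}\otimes\Phi_i$.*

**Proof.** For any coordinates $a,b,c$, one head can write $\frac1N\sum_jh_j[a]\,h_j[b]\,h_i[c]$ into a spare coordinate. Assume the claim for $\ell$. Each token then also holds $\mu^{\otimes D_\ell}$, as the slice at the first coordinate of $\Phi_i$. With one head per output coordinate, the next layer computes

$$
\frac1N\sum_{j\le N}(\mu^{\otimes D_\ell}\otimes\Phi_j)\otimes\mu^{\otimes D_\ell}\otimes(\mu^{\otimes D_\ell}\otimes\Phi_i)=\mu^{\otimes(3D_\ell+1)}\otimes\Phi_i .\qquad∎
$$

### C.4 Proof of Theorem 1(b)

For $C'\ge1$, let $I$ be the set of pairs $(a,p)$ with $c_{a,p}\ne0$ and $N\ge C'r^{\alpha_p(\sigma_a)}$. Define

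$$
f=\sum_{(a,p)\in I}\frac{c_{a,p}}{p!}\langle B_{a,p},\mathbf H_p(x)\rangle .\tag{C.3}
$$

By (A.1), the risk given $\sigma=\sigma_b$ is at most

$$
\sum_p\frac1{p!}\,\mathbb E\Big\|\sum_{a:\,(a,p)\in I}c_{a,p}B_{a,p}-c_{b,p}\beta^{\otimes p}\Big\|^2 .
$$

If $(b,p)\in I$, the first part of (C.2) bounds the $p$-th term. If $(b,p)\notin I$, the inner sum is centered given $\beta$, so the cross term vanishes. Altogether,

$$
\mathcal R_N(f)\le\sum_{(a,p)\notin I}\pi_a\frac{c_{a,p}^2}{p!}+C_1\sum_{(a,p)\in I}\frac{c_{a,p}^2}{p!}\,\frac{r^{\alpha_p(\sigma_a)}}N,
$$

where $C_1$ does not depend on $C'$. The choice $C'=\max\{1,C_1/\min_a\pi_a\}$ makes this at most the right side of (3.1).

It remains to implement the predictor. Averaging $f$ over permutations of the examples does not increase its risk. The result $\bar f$ is a U-statistic of order $D$, with a polynomial kernel of bounded degree.

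For monomials $g_1,\dots,g_D$, inclusion–exclusion over the set partitions $\mathcal P$ of $[D]$ gives

$$
\sum_{i_1,\dots,i_D\text{ distinct}}\ \prod_vg_v(x_{i_v},y_{i_v})=\sum_{\mathcal P}\prod_{U\in\mathcal P}\Big[(-1)^{|U|-1}(|U|-1)!\sum_{i=1}^N\prod_{v\in U}g_v(x_i,y_i)\Big].\tag{C.4}
$$

Let $\Phi(x,y)$ list all monomials in $(x,y)\in\mathbb R^{d+1}$ up to a sufficiently large constant degree, starting with $1$. By (C.4), $\bar f$ is a linear function of $\mu^{\otimes D}\otimes\Phi(x,0)$. Lemma 13 realizes it with $L$ layers. ∎

## D Pretraining and Embeddings Linear in the Label

### D.1 Proof of Proposition 2

Use the embedding and attention weights of Appendix C.4. They depend on neither $\mathcal S$ nor $N$, and they satisfy $m,H\le d^C$.

Let $\bar\theta$ be the readout that realizes $\bar f$. The kernel of $\bar f$ has at most $d^C$ coefficients, each of size at most $d^C$. After normalization, the factors in (C.4) are bounded, because $N^{|\mathcal P|}\le CN(N-1)\cdots(N-D+1)$. Hence $\|\bar\theta\|\le d^C$.

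Let $y$ be the query label. Let $\Sigma$ and $\widehat\Sigma$ be the population and empirical second-moment matrices of $(h^L_{N+1},y)$. By the Hölder and Jensen inequalities, each coordinate of this vector has fourth moment bounded uniformly in $N$. So $\mathbb E\|\widehat\Sigma-\Sigma\|\le d^C/\sqrt T$.

Put $\lambda=T^{-1/4}$. With probability at least $1-d^C\lambda$, we have $\|\widehat\Sigma-\Sigma\|\le\lambda$. On this event, the population and empirical mean squared losses satisfy $|\mathcal L(\theta)-\widehat{\mathcal L}(\theta)|\le\lambda(1+\|\theta\|^2)$ for all $\theta$. The ridge solution $\hat\theta$ then obeys

$$
\mathcal L(\hat\theta)\le\widehat{\mathcal L}(\hat\theta)+\lambda(1+\|\hat\theta\|^2)\le\widehat{\mathcal L}(\bar\theta)+\lambda(1+\|\bar\theta\|^2)\le\mathcal L(\bar\theta)+2\lambda(1+\|\bar\theta\|^2).
$$

Since $\mathcal L=\mathcal R_N+\mathbb E\varsigma^2$, the claim follows for a large enough exponent in $T\ge(d/\epsilon)^C$. ∎

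### D.2 Proof of Proposition 3

The idea is to make each token attend only to itself, so that attention computes powers of its label. Let $k_0$ be the largest degree of the polynomials $\psi_{a,k}$ with $k\le P+1$, and put $L_0=1+\lceil\log_3k_0\rceil$.

Fix a unit vector $v_\perp$ orthogonal to $\mathcal S$. Cut $\mathbb R$ into $MD$ cells of equal Gaussian probability, and let $\iota(i)$ be the index of the cell containing $\langle x_i,v_\perp\rangle$. These indices are i.i.d. uniform. They are independent of the task, the labels and the $\mathcal S$-coordinates of the inputs.

Let $\Psi_i$ be the one-hot code of $\iota(i)$, tensored with the vector of all monomials of degree at most $P+1$ in the $\mathcal S$-coordinates of $x_i$. Embed token $i$ as $(1,\Psi_i,0,\dots,0,y_i)$.

**The first $L_0$ layers.** Use heads whose key and query select the same cell, with value matrices scaled by $N$. Put $t_i^{(0)}=1$. The first layer produces $t_i^{(1)}\Psi_i$, where

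$$
t_i^{(1)}=\sum_{j\le N:\ \iota(j)=\iota(i)}y_j .
$$

Given $t_i^{(a)}\Psi_i$ for all exponents $a\le k$, one more layer produces these vectors for all exponents up to $3k$. For each new exponent we fix a decomposition $a+b+c$ with $a,b,c\le k$, and compute

$$
t_i^{(a+b+c)}=t_i^{(a)}\sum_{j\le N:\ \iota(j)=\iota(i)}t_j^{(b)}t_j^{(c)} .
$$

After $L_0$ layers all exponents up to $k_0$ are available. Let $\Omega$ be the event that the context tokens occupy distinct cells. On $\Omega$ we have $t_i^{(a)}=y_i^a$ for all $i\le N$.

**The last $L$ layers.** Assign example $i$ to group $\iota(i)\bmod D$, and let $N_v$ be the size of group $v$. Redefine

$$
X_v=\frac DN\sum_{i\in\text{group }v}\psi_{a,k_v}(y_i)\mathbf H_{k_v}(x_i).
$$

On $\Omega$, each $X_v$ is a linear function of the average context token state. By Lemma 13, $L$ more layers compute the corresponding predictor (C.3) on $\Omega$.

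Given the groups and $(\sigma_b,\beta)$, the $X_v$ are independent, with means $(DN_v/N)\delta_{ab}\beta^{\otimes k_v}$ and covariances at most $(C/N)I$. We have $DN_v/N\le D$ and $\mathbb E(\prod_vDN_v/N-1)^2\le C/N$. The expansion in Lemma 12 therefore gives (C.2) again. So this predictor satisfies the bound (3.1), with a constant independent of $M$.

Finally, $\mathbb P(\Omega^c)\le N^2/M$. Both the network output and the predictor (C.3) are bounded by a polynomial in the norms of the data that does not depend on $M$. Their $L^2$ distance therefore tends to zero as $M\to\infty$, which proves the bound for the infimum. ∎
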